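# THE COMMON-RANDOMNESS COST OF CLASSIFICATION IN GAUSSIAN CROSS-DOMAIN LOSSY COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much shared randomness is needed for cross-domain lossy compression under a classification constraint. The model has a scalar Gaussian source, a jointly Gaussian label with correlation $0<|\rho|<1$, an i.i.d. Gaussian reconstruction, squared error, and a per-letter conditional entropy loss. The compression rate $R>0$ is fixed, and common randomness is limited to rate $R_c$. With unlimited randomness, one Gaussian coupling minimizes both distortion and classification loss. We prove that the two objectives conflict for every finite $R_c$, and that the unlimited-randomness classification limit is then unattainable. As $R_c\to\infty$, the smallest gap to that limit is $\exp\{-(\kappa(R)+o(1))e^{2R_c}\}$, and we find $\kappa(R)$ in closed form. In the same regime, requiring a gap that is $o(e^{-2R_c})$, but above this floor on the exponential scale, multiplies the excess distortion by exactly $\pi e/6$.

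## 1 INTRODUCTION

In classical rate-distortion theory the decoder may output any distribution, and shared randomness gives no asymptotic gain. Both facts change in restoration problems, where the output must follow a prescribed target law. Liu et al. (2022) treated this setting as optimal transport with a rate constraint. Nguyen, Nguyen & Bose (2026), hereafter NNB, added a bound on the conditional entropy of a label given the reconstruction. They evaluated the Gaussian case using jointly Gaussian couplings.

Their model places no limit on the seed shared by the encoder and the decoder. Without a label, the effect of such a limit is known. Gaussian couplings stay optimal, and a seed of rate $R_c$ costs an excess distortion of order $e^{-2R_c}$ (Wagner, 2022; Xie et al., 2024a). The same couplings have an excess classification loss of that order.

We show that the seed cannot be made finite without losing classification performance, but that the unavoidable loss is far smaller than the Gaussian calculation suggests. For the scalar Gaussian model of Section 2, at each fixed $R>0$, we prove the following.

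• **A tradeoff for every finite seed rate.** There is a nonempty interval of classification levels that are feasible but strictly increase the distortion. No single jointly Gaussian coupling reaches them (Theorem 2).

• **The exact exponent of the classification floor.** As $R_c\to\infty$, the smallest excess classification loss is $\exp\{-(\kappa(R)+o(1))e^{2R_c}\}$. The lower bound covers all block codes, and an explicit test channel matches it (Theorem 3).

• **The exact distortion penalty.** Between this floor and the scale $e^{-2R_c}$, the classification constraint asymptotically multiplies the excess distortion by $\pi e/6$. The scale $e^{-2R_c}$ is the sharp threshold for this penalty (Theorem 4).

## 2 SYSTEM MODEL AND SINGLE-LETTER RESULTS

Let $(S_i,X_i)$ be i.i.d. jointly Gaussian pairs with $X_i\sim\mathcal N(\mu_X,\sigma_X^2)$ and correlation $\rho$, where $0<|\rho|<1$. The target law is $p_Y=\mathcal N(\mu_Y,\sigma_Y^2)$ with $\sigma_Y>0$. Throughout, $0<R<\infty$, $0\le R_c<\infty$, and logarithms are natural.

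**Definition 1** (Constrained Transport with a Limited Seed). *A code consists of a discrete seed $U$ independent of $(S^n,X^n)$, an encoder $p_{Z|X^n,U}$ with discrete output, and a decoder $p_{Y^n|Z,U}$ such that $Y^n\sim p_Y^{\otimes n}$. The tuple $(R,R_c,D,C)$ is achievable if, for every $\varepsilon>0$, some code satisfies each of*

$$\frac1nH(Z|U)\le R,\qquad \frac1nH(U)\le R_c,\qquad \frac1n\sum_{i}\mathbb E(X_i-Y_i)^2\le D,\qquad \frac1n\sum_i h(S_i|Y_i)\le C$$

*to within $\varepsilon$. Let $D(R,R_c,C)$ be the least achievable $D$, or $+\infty$ if there is none. Let $C_{\min}(R,R_c)$ be the least $C$ for which it is finite.*

This is the asymptotic model of NNB (Definition 3) with an added bound on $H(U)$.

**Definition 2** (Chains). *A chain is a joint law $S\leftrightarrow X\leftrightarrow W\leftrightarrow Y$ with the given marginals $p_{S,X}$ and $p_Y$, and with $I(X;W)$ and $I(Y;W)$ finite. A mixture is a finite family of chains indexed by a random variable $V$.*

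**Theorem 1.** *The tuple $(R,R_c,D,C)$ is achievable if and only if, for every $\varepsilon>0$, some mixture satisfies each of*

$$I(X;W|V)\le R,\qquad I(Y;W|V)\le R+R_c,\qquad \mathbb E(X-Y)^2\le D,\qquad h(S|Y,V)\le C$$

*to within $\varepsilon$.*

*Proof.* This adapts the argument of Saldi et al. (2015). See Appendix A.1. □

## 3 GAUSSIAN TRADEOFF RESULTS

Write

$$a=e^{-2R},\qquad t=1-a,\qquad a_c=e^{-2(R+R_c)},\qquad t_c=1-a_c,$$

and let $D_0=(\mu_X-\mu_Y)^2+\sigma_X^2+\sigma_Y^2$. We compare against two benchmarks:

$$\begin{aligned}
D_\infty&=D_0-2\sigma_X\sigma_Y\sqrt t, & C_\infty&=h(S)+\tfrac12\log(1-\rho^2t),\\
D_G&=D_0-2\sigma_X\sigma_Y\sqrt{t\,t_c}, & C_G&=h(S)+\tfrac12\log(1-\rho^2t\,t_c).
\end{aligned}$$

The first pair is attained with an unlimited seed. The second is attained by the *Gaussian chain*, in which $W$ has squared correlation $t$ with $X$ and $t_c$ with $Y$.

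**Remark 1.** *With an unlimited seed, the classification constraint costs nothing when $C\ge C_\infty$. It is infeasible when $C<C_\infty$, by the conditional entropy power inequality. The first branch of NNB's Theorem 4 assigns finite distortion to part of this infeasible range, because an inequality is reversed in Case 2 of its proof. The value $D_\infty$ is their second branch.*

### 3.1 THE TRADEOFF AT FINITE SEED RATE

**Theorem 2.** *For every $R>0$ and every finite $R_c\ge0$,*

$$C_\infty<C_{\min}(R,R_c)<C_G.$$

*Moreover, $D(R,R_c,C)=D_G$ for $C\ge C_G$, while $D_G<D(R,R_c,C)<\infty$ for $C_{\min}\le C<C_G$. In the latter range, no single chain with $(X,Y)$ jointly Gaussian satisfies the constraints.*

*Proof.* See Appendix A.2. □

### 3.2 THE CLASSIFICATION FLOOR

For $0<\theta<1$ define

$$\kappa_0(\theta)=\frac\pi e\sqrt{1-\theta^2}\,\operatorname{artanh}\sqrt{1-\theta^2},\qquad \kappa(R)=e^{2R}\kappa_0(1-e^{-2R}).$$

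**Theorem 3.** *Fix $R>0$ and $0<|\rho|<1$. As $R_c\to\infty$,*

$$C_{\min}(R,R_c)-C_\infty=\exp\left\{-(\kappa(R)+o(1))\,e^{2R_c}\right\}.$$

*Proof.* See Appendix A.3. □

Thus coming within $\delta$ of $C_\infty$ requires a seed rate of exactly

$$\tfrac12\log\log(1/\delta)-\tfrac12\log\kappa(R)+o(1),\qquad\delta\to0.$$

The Gaussian chain needs $\frac12\log(1/\delta)+O(1)$. The constant $\kappa(R)$ does not depend on $\rho$. It tends to infinity as $R\to0$ and to $2\pi/e$ as $R\to\infty$.

The proof also gives the large-entropy behavior of the entropy-constrained Gaussian channel capacity of Girish et al. (2026).

**Corollary 1.** *Let $\mathsf C_H(h,\mathsf{snr})$ be the supremum of $I(M;\sqrt{\mathsf{snr}}\,M+N)$ over inputs with $\mathbb EM^2\le1$ and $H(M)\le h$, where $N\sim\mathcal N(0,1)$ is independent of $M$. For fixed $\mathsf{snr}>0$ and $h\to\infty$,*

$$\tfrac12\log(1+\mathsf{snr})-\mathsf C_H(h,\mathsf{snr})=\exp\left\{-\left(\kappa_0\!\left(\tfrac{\mathsf{snr}}{1+\mathsf{snr}}\right)+o(1)\right)e^{2h}\right\}.$$

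*Proof.* See Appendix A.4. □

### 3.3 THE DISTORTION PENALTY

**Theorem 4.** *Fix $R>0$ and $0<|\rho|<1$. For a tolerance $g=g(R_c)>0$, let*

$$\Pi=\frac{D(R,R_c,C_\infty+g)-D_\infty}{D_G-D_\infty}.$$

*As $R_c\to\infty$:*

*(i) If $g=o(e^{-2R_c})$ and $g\ge\exp(-\kappa'e^{2R_c})$ for some fixed $\kappa'<\kappa(R)$, then $\Pi\to\pi e/6$.*

*(ii) If $\liminf g\,e^{2R_c}>0$, then $\limsup\Pi<\pi e/6$.*

*Proof.* See Appendix A.5. □

The factor $\pi e/6$ is the 1.53 dB loss of scalar quantization. It appears here even though the block length is unrestricted. A tight classification constraint forces each output letter to reveal the decoder's estimate of the source almost exactly, and that estimate then acts as a scalar quantizer of the output.

## 4 RELATED WORKS

The rate region without a label is due to Saldi et al. (2015), building on channel synthesis (Cuff, 2013). Wagner (2022) and Xie et al. (2024a) obtained $D_G$. Recent vector results with a limited seed (Wang et al., 2026; Zou et al., 2026) concern distortion and perception. The value $C_\infty$ is the Gaussian information bottleneck (Chechik et al., 2005).

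The closest earlier result is Theorem 11 of Xie et al. (2024b). For i.i.d. reconstructions with a free marginal and no label, it shows that a finite seed rate never attains Shannon's distortion, without an explicit lower bound on the gap. It also shows that discrete reconstructions beat Gaussian ones at low rates. The link with entropy-constrained quantization comes from that work. Here the output law is fixed, the suboptimality holds at all rates, and the exponent of the gap is determined.

Several tools have earlier sources. Abbe & Zheng (2012) used Hermite perturbations to disprove Gaussian optimality. Wu & Verdú (2010) used Gauss quadrature to design constellations, and Ma et al. (2024) proved lower bounds for finite Gaussian mixtures through moment matrices. Both of these works count atoms, whereas our converse constrains only a mutual information. Scaled Gauss–Hermite rules appear in kernel quadrature (Karvonen & Särkkä, 2019; Karvonen et al., 2021). Girish et al. (2026) treat the capacity in Corollary 1 at fixed entropy and high signal-to-noise ratio.

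## 5 CONCLUSION

In the scalar Gaussian model, distortion and per-letter classification loss conflict exactly when the seed rate is finite. For a fixed compression rate and a large seed rate, we determined the exponent of the classification floor and the distortion penalty for approaching it. The full tradeoff curve at a fixed seed rate remains open, as does its limiting shape when the tolerance is proportional to $e^{-2R_c}$.

## A PROOFS OF THEORETICAL RESULTS

**Conventions.** We standardize $S,X,Y$ to have law $\gamma=\mathcal N(0,1)$, with density $\varphi$. The distortion is then $D_0-2\sigma_X\sigma_Y\mathbb E[XY]$. Set

$$b=1-\rho^2t,\qquad \lambda=\rho^2a/b\in(0,1).$$

The letters $N,N_1,N_2$ denote independent standard normal variables. If $M\sim\mu$, then $\mu_\theta$ is the law of $\sqrt\theta M+\sqrt{1-\theta}N$.

We write $\mathsf H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathsf H^2\le\mathrm{KL}\le\chi^2$. For the quadratic Wasserstein distance we use Talagrand's (1996) inequality $\mathsf W_2^2(P,\gamma)\le2\,\mathrm{KL}(P\|\gamma)$. Constants in $\lesssim$ and $O(\cdot)$ depend only on fixed parameters.

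### A.1 PROOF OF THEOREM 1

**Converse.** Put $W=(Z,U)$, and let $V$ be a uniform time index. Each $(S_i,X_i,W,Y_i)$ is a chain. Since both $X^n$ and $Y^n$ are i.i.d.,

$$\sum_iI(X_i;W)\le I(X^n;Z|U)\le H(Z|U),\qquad \sum_iI(Y_i;W)\le H(Z,U).$$

The distortion and classification terms agree with their single-letter forms.

**Achievability.** We use soft covering (Cuff, 2013, Section VII). For $K$ independent random codewords, the expected total variation between the induced and nominal output laws is at most $\Pr(\imath>\tau)+\frac12\sqrt{e^\tau/K}$ for every $\tau$. Here $\imath$ is the information density.

Take a mixture with slack $\varepsilon$, and a fixed sequence $v^n$ whose type tends to $p_V$. Draw codewords $w^n(z,u)$ from $\prod_ip_{W|V=v_i}$, with message rate $R+2\varepsilon$ and seed rate $R_c$. Under an ideal law $Q$, let $(Z,U)$ be uniform, and generate $(X^n,Y^n)$ memorylessly from the selected codeword.

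By soft covering and the law of large numbers, $Q_{U,X^n}$ approaches $p_U\otimes\gamma^{\otimes n}$ and $Q_{Y^n}$ approaches $\gamma^{\otimes n}$ in expected total variation. Also, $Q_{X_i,Y_i}$ is an average of exponentially many i.i.d. random densities with mean $p_{X,Y|V=v_i}$. It converges to that mean in expected $L^1$ norm, uniformly in $i$. Fix codebooks for which the first two errors and the average of the third tend to zero.

Encode with $Q_{Z|X^n,U}$ and decode with $Q_{Y^n|Z,U}$. Then apply a maximal coupling at the decoder to make the output law exactly $\gamma^{\otimes n}$. The resulting joint law is within $o(1)$ of $Q$ in total variation. The distortion converges because the fixed marginals give uniform integrability. Lower semicontinuity of mutual information gives $\limsup\frac1n\sum_ih(S_i|Y_i)\le h(S|Y,V)$. □

### A.2 PROOF OF THEOREM 2

The inequality $C_{\min}>C_\infty$ is proved in Appendix A.3.2, independently of this subsection.

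**The Gaussian chain does not minimize the loss.** Start from a Gaussian chain with $W\sim\gamma$, whose squared correlations with $X$ and $Y$ are $\theta$ and $t_c$. For a bounded, continuous, odd function $f$, put

$$F=f(W)-\mathbb E[f(W)|X],$$

and multiply the joint density by $1+\varepsilon F$. This preserves the Markov property and the law of $(S,X)$. An increasing bijection applied to $Y$ restores its Gaussian law and changes no mutual information.

For any pair $(A,B)$ of the variables, the change in $I(A;B)$ is

$$\varepsilon\,\mathbb E[F\,\imath(A;B)]+\mathrm{KL}(P^\varepsilon_{AB}\|P_{AB})-\mathrm{KL}(P^\varepsilon_A\|P_A)-\mathrm{KL}(P^\varepsilon_B\|P_B).$$

The first term vanishes because $F$ is odd and the Gaussian information density is even. Each divergence has the form $\frac{\varepsilon^2}2\|\mathbb E[F|\cdot]\|_2^2+O(\varepsilon^3)$.

Since $\mathbb E[F|W,Y]=\mathbb E[F|W]$, the exact formula shows that $I(Y;W)$ does not increase. Up to $O(\varepsilon^3)$, the quantities $I(X;W)$ and $I(S;Y)$ increase by $\alpha\varepsilon^2/2$ and $\beta\varepsilon^2/2$, where

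$$\alpha=\mathbb E\operatorname{Var}(F|W)\le\|\mathbb E[f(W)|X]\|_2^2,\qquad \beta=\|\mathbb E[F|S,Y]\|_2^2-\|\mathbb E[F|Y]\|_2^2.$$

Evaluate these expressions at $\theta=t$, with $f$ the orthonormal Hermite polynomial of odd degree $k$. Let $t_*=1-\operatorname{Var}(W|S,Y)$, so that $t_*>t_c\ge t$. Then

$$\alpha\le t^k,\qquad \beta\ge(t_*^{k/2}-t^{k/2})^2-(t_c^{k/2}+t^{k/2})^2.$$

Hence $\beta>\alpha$ for large $k$. By continuity in $L^2$, this survives clipping $f$ at a high level. For the clipped function, both coefficients are continuous in $\theta$.

Fix $c\in(\alpha,\beta)$, and choose $\theta$ with $-\frac12\log(1-\theta)=R-c\varepsilon^2/2$. This lowers the unperturbed value $I(S;Y)=-\frac12\log(1-\rho^2\theta t_c)$ by at most $c\varepsilon^2/2$. For small $\varepsilon$, the perturbed chain therefore meets both rate constraints and has $h(S|Y)<C_G$.

**Minimum distortion forces the loss $C_G$.** Take mixtures from Theorem 1 with vanishing slack. Put $\bar X=\mathbb E[X|W,V]$ and $\bar Y=\mathbb E[Y|W,V]$. The Gaussian rate-distortion bound gives $\mathbb E\bar X^2\le t+o(1)$ and $\mathbb E\bar Y^2\le t_c+o(1)$. Thus

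$$|\mathbb E[XY]|=|\mathbb E[\bar X\bar Y]|\le\sqrt{tt_c}+o(1).$$

This proves $D\ge D_G$, and the Gaussian chain gives equality for $C\ge C_G$. It also shows that a single rate-feasible chain with jointly Gaussian $(X,Y)$ has $h(S|Y)\ge C_G$.

Suppose now that $\mathbb E[XY]\to\sqrt{tt_c}$. Then both second-moment bounds are asymptotically tight, and $\mathbb E(\bar X/\sqrt t-\bar Y/\sqrt{t_c})^2\to0$. Moreover,

$$\mathbb E\,\mathrm{KL}\big(P_{X|W,V}\|\mathcal N(\bar X,a)\big)=I(X;W|V)-R+\frac{t-\mathbb E\bar X^2}{2a}\to0,$$

and the same holds for $Y$ with $\mathcal N(\bar Y,a_c)$.

Let $p_v$ be the density of $(\rho\bar X+\sqrt bN_1,\ \bar Y+\sqrt{a_c}N_2)$ given $V=v$. Conditional independence and data processing give

$$\mathbb E\,\mathrm{KL}(P_{S,Y|V}\|p_V)\to0,\qquad \mathbb E\,\mathrm{KL}(\gamma\|P_{\bar X+\sqrt aN|V})\to0.$$

By characteristic functions, the conditional law of $(\bar X,\bar Y)$ given $V$ converges weakly, in probability, to that of $(\sqrt tN,\sqrt{t_c}N)$. Hence $p_V\to p_G$ uniformly and in $L^1$, in probability, where $p_G$ is the density of $(S,Y)$ in the Gaussian chain.

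The densities $p_v$ are uniformly bounded. So for every $\xi>0$,

$$h(S,Y|V)=-\mathbb E\log p_V(S,Y)-o(1)\ge-\int p_G\log(p_G+\xi)-o(1).$$

Letting $\xi\to0$ gives $\liminf h(S|Y,V)\ge C_G$. Therefore $D(R,R_c,C)>D_G$ whenever $C<C_G$. □

### A.3 PROOF OF THEOREM 3

#### A.3.1 HERMITE PRELIMINARIES

Let $h_k$ be the orthonormal Hermite polynomials for $\gamma$, and let $K_m(v,v')=\sum_{k<m}h_k(v)h_k(v')$. The integer $m$ is always even. We use the following classical facts (see Szegő, 1975, for background).

The zeros $v_i$ of $h_m$ satisfy $v_i^2\le4m$. The Gauss rule with weights $w_i=1/K_m(v_i,v_i)$ is exact in degrees below $2m$ and never overestimates an even moment. Cramér's bound gives $|h_k(x)|\le2e^{x^2/4}$. Mehler's formula is

$$\mathcal M_r(x,y):=\sum_kr^kh_k(x)h_k(y)=\frac1{\sqrt{1-r^2}}\exp\frac{2rxy-r^2(x^2+y^2)}{2(1-r^2)}.$$

We also need the estimate

$$\varphi(v)K_m(v,v)=\frac{\sqrt m}\pi\Big(1+O\Big(\frac{1+v^2}m\Big)\Big),\qquad |v|\le\sqrt m.\tag{1}$$

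To see it, let $\psi=h_m\sqrt\varphi$, which solves $\psi''+(m+\frac12-\frac{v^2}4)\psi=0$. The Christoffel–Darboux formula gives $\varphi K_m=\psi'^2+(m-v^2/4)\psi^2$ on the diagonal. The function $E=\varphi K_m+\psi^2/2$ satisfies $E'=-v\psi^2/2$, and $\psi^2\le4E/(3m)$ in the stated range. Finally, $\psi(0)^2=(2\pi)^{-1/2}2^{-m}\binom m{m/2}$. Integrating $E'/E$ and applying Stirling's formula gives (1).

Sturm comparison in the same equation shows that the zeros in $|v|=O(\log m)$ have spacing $\frac\pi{\sqrt m}\big(1+O(\frac{\log^2m}m)\big)$.

For $0<\theta<1$, set

$$\eta=\sqrt{1-\theta^2},\qquad \Lambda=\frac{1+\eta}\theta=e^{\operatorname{artanh}\eta},\qquad \Delta=\pi\sqrt{\frac\eta m},\qquad \omega(u)=\frac{\varphi(u/\sqrt\eta)}{\sqrt\eta\,\varphi(u)}.$$

For a measure $\mu$, let $\mu^\sharp$ be the image of $\omega\mu$ under $u\mapsto v=u/\sqrt\eta$. Note that $\gamma^\sharp=\gamma$.

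#### A.3.2 LOWER BOUND

We first show that a small loss makes the smoothed posterior mean nearly Gaussian. Such a variable cannot concentrate on short intervals, so revealing it accurately takes a large mutual information.

For a chain, define

$$\delta=h(S|Y)-C_\infty+\lambda\big(I(X;W)-R\big),\qquad M=\frac{\mathbb E[X|W]}{\sqrt t},\qquad \hat M=\frac{\mathbb E[X|Y]}{\sqrt t}.$$

Let $\mu$ be the law of $M$.

**Lemma A.1.** *Every chain has $\delta\ge0$. In addition:*

*(a) $\mathbb E\min(|M-\hat M|,1)\lesssim\sqrt\delta$.*

*(b) Fix $\theta<t$ sufficiently close to $t$. If $\delta\le e^{-L}$ with $L\ge1$, then $\mathsf H^2(\mu_\theta,\gamma)\lesssim Le^{-L}$.*

*Proof.* Let $X'\sim P$ have finite variance and entropy, and let $P_S$ be the law of $\rho X'+\sqrt{1-\rho^2}N$. For every $c\in\mathbb R$, direct expansion gives

$$\begin{aligned}\mathcal D(P)&:=\lambda\,\mathrm{KL}(P\|\mathcal N(c,a))-\mathrm{KL}(P_S\|\mathcal N(\rho c,b))\\&=h(P_S)-\tfrac12\log(2\pi eb)-\lambda\big[h(P)-\tfrac12\log(2\pi ea)\big].\end{aligned}\tag{2}$$

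Averaging over $W$ yields

$$\delta=\mathbb E\,\mathcal D(P_{X|W})+I(S;W|Y).\tag{3}$$

We use the log-Sobolev stability theorem of Dolbeault et al. (2025, Corollary 1.2 of the arXiv version). Rescaled to $\gamma$, it gives $c_0>0$ such that every probability density $f$ with $\sqrt f\in H^1(\gamma)$ satisfies

$$\frac12\int\frac{f'^2}f\,d\gamma-\int f\log f\,d\gamma\ge c_0\inf_{c_1,c_2}\int(\sqrt f-c_1e^{c_2x})^2d\gamma.$$

Minimizing over $c_1$ leaves $1-\mathsf A^2$, where $\mathsf A=1-\mathsf H^2/2$ is the affinity between $f\gamma$ and $\mathcal N(2c_2,1)$. So the right side is at least $\frac{c_0}2\inf_c\mathsf H^2(f\gamma,\mathcal N(c,1))$.

Let $P^s$ be the law of $\sqrt sX'+\sqrt{a(1-s)}N$, and put $\Phi(s)=\mathrm{KL}(P^s\|\mathcal N(0,a))$. Rescaling $P_S$ shows that $\mathcal D(P)=\lambda\Phi(1)-\Phi(\lambda)$. By de Bruijn's identity, $\Phi'(s)=\mathsf I(s)/(2s)$, where $\mathsf I$ is the relative Fisher information at unit scale. Therefore

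$$\mathcal D(P)\ge\lambda\int_\lambda^1\frac{\mathsf I(s)/2-\Phi(s)}{s^2}\,ds.$$

By data processing, $\inf_c\mathsf H^2(P^s,\mathcal N(c,a))$ is nondecreasing in $s$. So for each fixed $s\in[\lambda,1)$,

$$\inf_c\mathsf H^2(P^s,\mathcal N(c,a))\lesssim\mathcal D(P).\tag{4}$$

In particular, both terms in (3) are nonnegative.

Suppose the means of two laws $P,Q$ differ by $d$. Cauchy–Schwarz, centered at the midpoint of the means, gives $d^2\le\mathsf H^2(P,Q)(2\operatorname{Var}P+2\operatorname{Var}Q+d^2)$. Hence

$$\min(d^2,1)\le4\,\mathsf H^2(P,Q)\,(1+\operatorname{Var}P+\operatorname{Var}Q).\tag{5}$$

For (a), apply (5) to $P_{S|W}$ and $P_{S|Y}$. Their means differ by $\rho\sqrt t(M-\hat M)$, their expected variances are at most one, and $\mathbb E\,\mathsf H^2\le I(S;W|Y)\le\delta$. Take square roots and apply Cauchy–Schwarz.

For (b), we have $\mathsf H^2(\mathcal N(c,a),\mathcal N(c',a))\lesssim\min(|c-c'|^2,1)$. So (4), (5) and the triangle inequality give

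$$\mathsf H^2\big(P^s_{X|W},\mathcal N(\sqrt{st}M,a)\big)\lesssim\mathcal D(P_{X|W})\,(1+\operatorname{Var}(X|W)).$$

The left side is at most $2$. Jensen's inequality gives $\mathbb Ee^{\operatorname{Var}(X|W)/4}\le\sqrt2$. Splitting at $\operatorname{Var}(X|W)=4L$ therefore bounds the expectation of the left side by $O(Le^{-L})$.

Now average the two laws over $W$ and use the convexity of $\mathsf H^2$. The first average is $\mathcal N(0,a+st)$. After rescaling we obtain (b) with $\theta=st/(a+st)$, which increases to $t$ as $s\uparrow1$. □

**Lemma A.2.** *Fix $\theta,\xi\in(0,1)$, and suppose $\mathsf H^2(\mu_\theta,\gamma)\lesssim Le^{-L}$. Let $m$ be the largest even integer with $\Lambda^{2m}\le e^{(1-\xi)L}$. As $L\to\infty$, uniformly over such $\mu$ and over $|u|\le\log L$,*

$$\mu\big((u-2/L,\ u+2/L)\big)\le(1+o(1))\,\Delta\,\varphi(u).$$

*Proof.* Let $Tg(u)=\mathbb Eg(\sqrt\theta u+\sqrt{1-\theta}N)$, so that $\int Tg\,d\mu=\int g\,d\mu_\theta$. Put

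$$A=\frac\eta{1-\eta},\qquad B=\theta A-(1-\theta)=\frac{\eta+\theta-1}{1-\eta}>0.$$

For $z\in\mathbb C$, define

$$g_z(x)=\sqrt{\frac{\theta A}{\eta B}}\ \exp\Big(-\frac{(x-Az\sqrt{\theta/\eta})^2}{2B}+\frac{Az^2}{2\eta}\Big).$$

Gaussian integration gives $Tg_z(u)=\omega(u)e^{zv}$, where $v=u/\sqrt\eta$. For $z=\alpha+i\beta$, it also gives

$$\|g_z\|_{L^2(\gamma)}\lesssim e^{[(\Lambda+1)\alpha^2+(\Lambda-1)\beta^2]/4},\qquad \|g_z\|_\infty\lesssim e^{[(\Lambda^2+1)\alpha^2+(\Lambda-1)\beta^2]/4}.$$

Here we used the identities

$$\Lambda+1=\frac{2(1+\theta)}{1+\theta-\eta},\qquad \Lambda-1=\frac{2(1-\theta)}{\eta+\theta-1},\qquad \Lambda^2+1=\frac2{1-\eta}.$$

Let $G=g_{z_1+z_2}\,e^{-(z_1^2+z_2^2)/2}$. Since $2(z_1^2+z_2^2)=(z_1+z_2)^2+(z_1-z_2)^2$ and $\Lambda>1$, the parallelogram law gives

$$\|G\|_{L^2(\gamma)}\lesssim e^{\Lambda(|z_1|^2+|z_2|^2)/2},\qquad \|G\|_\infty\lesssim e^{\Lambda^2(|z_1|^2+|z_2|^2)/2}.$$

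Let $g_{jk}$ be $\sqrt{j!\,k!}$ times the coefficient of $z_1^jz_2^k$ in $G$. The Hermite generating function shows that $Tg_{jk}(u)=\omega(u)h_j(v)h_k(v)$. Apply Cauchy's formula with squared radii $j/\Lambda,\ k/\Lambda$ for the first norm, and $j/\Lambda^2,\ k/\Lambda^2$ for the second. With Stirling's formula, for $j,k<m$,

$$\|g_{jk}\|_{L^2(\gamma)}\lesssim\sqrt m\,\Lambda^m,\qquad \|g_{jk}\|_\infty\lesssim\sqrt m\,\Lambda^{2m}.$$

Write $q=d\mu_\theta/d\gamma$ and $\mathsf H=\mathsf H(\mu_\theta,\gamma)$. From $|q-1|\le2|\sqrt q-1|+(\sqrt q-1)^2$ we get

$$\Big|\int h_jh_k\,d(\mu^\sharp-\gamma)\Big|=\Big|\int g_{jk}(q-1)\,d\gamma\Big|\lesssim\sqrt m\,(\Lambda^m\mathsf H+\Lambda^{2m}\mathsf H^2).$$

This is exponentially small in $L$, while $m\asymp L$. Hence $\int p^2d\mu^\sharp\le(1+o(1))\int p^2d\gamma$ for all polynomials $p$ of degree below $m$.

Take $p=K_m(v,\cdot)$, for which $\int p^2d\gamma=p(v)=K_m(v,v)$. Since $h_k'=\sqrt k\,h_{k-1}$,

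$$|p'(v')|^2\le mK_m(v,v)K_m(v',v').$$

By (1), it follows that $p(v')=(1+o(1))p(v)$ when $|v'-v|=O(1/L)$. Such an interval therefore has $\mu^\sharp$-mass at most $(1+o(1))/K_m(v,v)$. The weight $\omega$ varies by a factor $1+o(1)$ on it. Dividing by $\omega(u)$ and using (1) proves the claim. □

**Lemma A.3.** *Fix $\theta\in(0,1)$. Let $(M,\hat M)$ be any pair with $M\sim\mu$ such that*

$$\mathbb EM^2\lesssim1,\qquad \mathsf H^2(\mu_\theta,\gamma)\lesssim Le^{-L},\qquad \mathbb E\min(|M-\hat M|,1)\lesssim e^{-L/2}.$$

*Then $I(M;\hat M)\ge\frac12\log(L/\kappa_0(\theta))-o(1)$, uniformly as $L\to\infty$.*

*Proof.* Let $\mathcal E=\{|M-\hat M|<1/L,\ |M|\le\log L\}$. Markov's inequality gives $\Pr(\mathcal E^c)=O(\log^{-2}L)$. Define

$$f(u,\hat u)=\frac{\mathbf 1\{|u-\hat u|<1/L\}}{\mu((\hat u-1/L,\ \hat u+1/L))}+\frac1{\log L},$$

where the first term is zero if its denominator is zero. On $\mathcal E$ the denominator is almost surely positive.

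Under the product of the marginals, $\mathbb Ef\le1+1/\log L$. The Donsker–Varadhan inequality and Lemma A.2 give

$$I(M;\hat M)\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\log\frac1{\Delta\varphi(M)}\Big]-o(1).$$

Since $\mu_\theta\to\gamma$, characteristic functions show that $\mu\to\gamma$ weakly. Also $\Pr(\mathcal E^c)\log(1/\Delta)\to0$. Fatou's lemma now yields

$$I(M;\hat M)\ge\tfrac12\log\frac{2\pi e}{\Delta^2}-o(1)=\tfrac12\log\frac{(1-\xi)L}{\kappa_0(\theta)}-o(1).$$

Let $\xi\to0$. □

**Conclusion of the lower bound.** Fix $k'>\kappa_0(t)$, and apply Lemmas A.1 and A.3 with $\theta$ close to $t$. For all large $L$, every chain with $\delta\le e^{-L}$ satisfies

$$I(Y;W)\ge I(M;\hat M)\ge\tfrac12\log(L/k').$$

Suppose $C_{\min}-C_\infty<e^{-L}$. Theorem 1 gives a mixture with $\mathbb E\delta_V\le e^{-L}$ and $I(Y;W|V)\le R+R_c+1/L$. Since $\delta_V\ge0$, we have $\delta_V\le Le^{-L}$ with probability at least $1-1/L$. Therefore

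$$R+R_c\ge\Big(1-\frac1L\Big)\frac12\log\frac{L-\log L}{k'}-\frac1L=\frac12\log\frac L{k'}-o(1).$$

For fixed $R_c$ this bounds $L$, which proves $C_{\min}>C_\infty$. Letting $R_c\to\infty$ and then $k'\downarrow\kappa_0(t)$ proves the lower bound in Theorem 3.

#### A.3.3 UPPER BOUND

**Lemma A.4.** *Let $\mu$ be the probability law with atoms $u_i=\sqrt\eta\,v_i$ and masses $p_i\propto w_i/\omega(u_i)$. As $m\to\infty$, uniformly for $\theta$ in compact subsets of $(0,1)$,*

$$\chi^2(\mu_\theta\|\gamma)\lesssim m\Lambda^{-2m},\qquad H(\mu)=\tfrac12\log\frac{2\pi e}{\Delta^2}+o(1),\qquad \mathsf W_2^2(\mu,\gamma)\le(1+o(1))\frac{\Delta^2}{12}.$$

*Proof.* **Divergence.** Let $\nu$ have the unnormalized masses $w_i/\omega(u_i)$, so that $\nu^\sharp$ is the Gauss rule. With $\tau=1/\Lambda$, substitution in Mehler's formula gives

$$\frac{\mathcal M_\theta(u,u')}{\omega(u)\omega(u')}=\exp\Big(\frac\theta\eta vv'-\frac{1-\eta}{2\eta}(v^2+v'^2)\Big)=\sqrt{1-\tau^2}\,\mathcal M_\tau(\sqrt2v,\sqrt2v').$$

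Since $d\nu_\theta/d\gamma=\int\mathcal M_{\sqrt\theta}(u,\cdot)\,d\nu(u)$, it follows that

$$\Big\|\frac{d\nu_\theta}{d\gamma}-1\Big\|^2_{L^2(\gamma)}=\iint\mathcal M_\theta\,d(\nu-\gamma)^{\otimes2}=\sqrt{1-\tau^2}\sum_{k\ge2m}\tau^ke_k^2,$$

where $e_k=\int h_k(\sqrt2v)\,d(\nu^\sharp-\gamma)(v)$. The terms with $k<2m$ vanish by exactness.

Cramér's bound, $v_i^2\le4m$ and the even-moment property give

$$\sum_iw_i|h_k(\sqrt2v_i)|\le2e^2\sum_iw_ie^{(1-1/m)v_i^2/2}\le2e^2\sqrt m.$$

Cauchy–Schwarz and $\int(1+x^2)h_k^2\,d\gamma=2k+2$ give $\int|h_k(\sqrt2v)|\,d\gamma\lesssim\sqrt{k+1}$. These bounds justify the termwise integration and show that the series is $O(m\tau^{2m})$. In particular, $\nu$ has total mass $1+O(\sqrt m\,\tau^m)$. Normalizing proves the first claim.

**Entropy.** Let $\ell=\log m$. We have $\mu(|u|>\ell)\le2\mu_\theta(|x|>\sqrt\theta\ell)$, which is smaller than every power of $1/m$ by the first claim. There are only $m$ atoms, all of size at most $2\sqrt m$. So the atoms beyond $\ell$ contribute $o(1/m)$ to the entropy and to the transport cost.

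For the other atoms, (1) gives $p_i=\Delta\varphi(u_i)(1+O(\ell^2/m))$. The first claim also gives $\sum_ip_iu_i^2\to1$. The entropy formula follows.

**Transport.** For $|u_i|\le\ell$, let $E_i$ be the set of points whose nearest atom is $u_i$. This interval extends $\frac\Delta2(1+O(\ell^2/m))$ on each side of $u_i$. Hence $\gamma(E_i)=p_i(1+O(\ell^2/m))$.

Condition $\mu$ on $|u|\le\ell$, and spread each atom according to $\gamma(\cdot|E_i)$. Call the result $\gamma'$. This operation costs $(1+o(1))\Delta^2/12$ in squared distance. Finally,

$$\mathsf W_2^2(\gamma',\gamma)\le2\chi^2(\gamma'\|\gamma)=O(\ell^4/m^2)=o(\Delta^2).$$

The triangle inequality completes the proof. □

**Lemma A.5.** *Evaluate $\Lambda$ and $\Delta$ at $\theta=t$. For every large even $m$, there is a chain with*

$$I(X;W)=R,\qquad I(Y;W)=\tfrac12\log\frac{2\pi e}{\Delta^2}+o(1),$$

$$h(S|Y)-C_\infty\lesssim m^2\Lambda^{-2m},\qquad \mathbb E[XY]\ge\sqrt t\,\Big(1-(1+o(1))\frac{\Delta^2}{24}\Big).$$

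*Proof.* Take $|\theta-t|\le m^{-2}$. In this range, $\Lambda^{-2m}$ and $\Delta$ vary by a factor $1+o(1)$. Let $\mu$ be the law in Lemma A.4. Let $Q$ be the law under which $W\sim\mu$ and $X=\sqrt\theta W+\sqrt{1-\theta}N$.

Define the chain by drawing $X\sim\gamma$ and then $W\sim Q_{W|X}$. Given $W$, draw $Y$ from the monotone coupling of $P_W$ with $\gamma$. Then $W$ is a function of $Y$, so $I(Y;W)=H(W)$ and $h(S|Y)=h(S|W)$.

**Distance from $Q$.** Let $q=d\mu_\theta/d\gamma$ and

$$\varepsilon=\mathrm{KL}(P_{X,W}\|Q_{X,W})=\int(q-1-\log q)\,d\gamma.$$

Where $q\ge\frac12$, the integrand is at most $(q-1)^2$. The remaining set has measure at most $4\chi^2(\mu_\theta\|\gamma)$. On it the integrand is $O(m+x^2)$, because $|u_i|\le2\sqrt m$. Splitting at $x^2=Km$ for a large constant $K$ gives $\varepsilon\lesssim m^2\Lambda^{-2m}$.

By the chain rule and data processing, $\varepsilon$ bounds each of

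$$\mathrm{KL}(P_W\|\mu),\qquad \mathbb E\,\mathrm{KL}\big(P_{X|W}\|\mathcal N(\sqrt\theta W,1-\theta)\big),\qquad \mathrm{KL}\big(P_{X-\sqrt\theta W}\|\mathcal N(0,1-\theta)\big).$$

Pinsker's inequality transfers the entropy and transport estimates from $\mu$ to $P_W$. Talagrand's inequality gives

$$\|\mathbb E[X|W]-\sqrt\theta W\|_2=O(\sqrt\varepsilon),\qquad \mathbb E(X-\sqrt\theta W)^2=1-\theta+O(\sqrt\varepsilon).\tag{6}$$

**Rate.** Expanding the conditional divergence and using (6) gives $I(X;W)=R'+O(\sqrt\varepsilon)$, where $R'=-\frac12\log(1-\theta)$. Thus $I(X;W)-R$ has opposite signs at $\theta=t\pm m^{-2}$. It is continuous in $\theta$, so we may choose $\theta$ with $I(X;W)=R$.

**Classification.** Use (2) with $R'$ in place of $R$ and $c=\sqrt\theta W$. Writing $\lambda'$ for the corresponding multiplier, we get

$$h(S|W)-C_\infty(R')+\lambda'(R-R')\le\varepsilon.$$

The function $C_\infty(\cdot)$ is convex, with slope $-\lambda'$ at $R'$. Hence $h(S|W)-C_\infty(R)\le\varepsilon$.

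**Distortion.** By (6), $\|\mathbb E[X|W]\|_2^2=\theta+O(\sqrt\varepsilon)$, and so $\mathbb EW^2=1+O(\sqrt\varepsilon)$. Therefore

$$\mathbb E[XY]=\sqrt\theta\,\mathbb E[WY]+O(\sqrt\varepsilon)=\sqrt t\,\big(1-\tfrac12\mathsf W_2^2(P_W,\gamma)\big)+o(1/m).\qquad\square$$

**Conclusion of the upper bound.** Choose the largest even $m$ for which the chain of Lemma A.5 has $I(Y;W)\le R+R_c$. As $R_c\to\infty$,

$$\Delta^2\sim2\pi e\,a_c,\qquad 2m\log\Lambda\sim\kappa_0(t)/a_c=\kappa(R)e^{2R_c}.\tag{7}$$

Theorem 1 now gives the upper bound in Theorem 3. □

### A.4 PROOF OF COROLLARY 1

Let $\theta=\mathsf{snr}/(1+\mathsf{snr})$. An admissible input $M\sim\mu$ falls short of capacity by

$$\mathrm{KL}(\mu_\theta\|\gamma)+\tfrac\theta2(1-\mathbb EM^2)\ge\mathsf H^2(\mu_\theta,\gamma).$$

Lemma A.3 with $\hat M=M$ gives the lower bound on the gap.

For the upper bound, use Lemma A.4 with a parameter $\theta'$ within $m^{-2}$ of $\theta$. The second moment $s(\theta')$ of that law is continuous in $\theta'$ and exponentially close to one. So some such $\theta'$ satisfies $\theta's(\theta')/(1-\theta')=\mathsf{snr}$.

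Rescale this input to unit power. Its capacity gap is the divergence of $\mu_{\theta'}$ from the centered Gaussian with the same second moment. This is at most $\mathrm{KL}(\mu_{\theta'}\|\gamma)\lesssim m\Lambda^{-2m}$. Taking the largest even $m$ with $H(\mu)\le h$ gives $2m\log\Lambda\sim\kappa_0(\theta)e^{2h}$. □

### A.5 PROOF OF THEOREM 4

Put $\sigma=\sqrt{a_c}$, so that $D_G-D_\infty\sim\sigma_X\sigma_Y\sqrt t\,\sigma^2$.

**Achievability.** Under either hypothesis, the chain chosen in (7) meets the classification constraint for large $R_c$. It has $\Delta^2/12\sim(\pi e/6)\sigma^2$, so $\limsup\Pi\le\pi e/6$.

For (ii), mix this chain with the Gaussian chain, giving the latter a small fixed weight $p>0$. Since $C_G-C_\infty=O(\sigma^2)$, the mixture is still feasible. Hence $\limsup\Pi\le p+(1-p)\pi e/6<\pi e/6$.

**A quantization bound.** We use the theorem of Gish & Pierce (1968), proved in general by Gray et al. (2002) and by Koch & Vazquez-Vilar (2015, Theorem 1). For $Y\sim\gamma$, every measurable map $q$ with countable range and error $d=\mathbb E(Y-q(Y))^2$ satisfies

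$$H(q(Y))+\tfrac12\log d\ge\tfrac12\log\frac{\pi e}6-r(d),$$

where $r(d)\to0$ as $d\to0$. Shannon's bound makes the left side nonnegative, so $r$ can be taken bounded.

Now let $q$ also depend on a variable $V'$ independent of $Y$. Averaging and Jensen's inequality give

$$H(q|V')+\tfrac12\log\mathbb E(Y-q)^2\ge\tfrac12\log\frac{\pi e}6-o(1)\tag{8}$$

as the average error tends to zero.

**Converse for (i).** Take mixtures from Theorem 1 at the optimal distortion, with slack $o(\sigma^2)$. Define $M$ and $\hat M$ within each component, as in Appendix A.3.2. Since $\mathbb E\delta_V=o(\sigma^2)$, Lemma A.1(a) gives

$$\mathbb E\min(|M-\hat M|,1)=o(\sigma).\tag{9}$$

The Gaussian rate-distortion bound gives $\mathbb EM^2\le1+o(\sigma^2)$. Hence

$$\mathbb E[XY]=\sqrt t\,\mathbb E[MY]\le\sqrt t\,\big(1-\tfrac12\mathbb E(Y-M)^2\big)+o(\sigma^2).$$

It therefore suffices to show that $\|Y-M\|_2\le c\sigma$ along a subsequence implies $c^2\ge\pi e/6$.

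Fix $\alpha\in(0,1)$ and $K>1$. Let $[\cdot]$ denote rounding to the nearest point of a grid of spacing $\alpha\sigma$ with an independent uniform shift. Let $V'$ consist of $V$ and this shift. By (9),

$$\Pr([M]\ne[\hat M])=\mathbb E\min\big(|M-\hat M|/(\alpha\sigma),1\big)\to0.$$

Define a quantizer, depending only on $(Y,V')$, by

$$q=\begin{cases}[\hat M],&|Y-[\hat M]|\le K\sigma,\\ [Y],&\text{otherwise.}\end{cases}$$

In both cases,

$$(Y-q)^2\le(Y-[M])^2+K^2\sigma^2\,\mathbf 1\{[M]\ne[\hat M]\}.$$

Thus $\|Y-q\|_2\le(c+\alpha+o(1))\sigma$.

The integer $J=(q-[M])/(\alpha\sigma)$ is nonzero only if $[M]\ne[\hat M]$ or $|Y-[M]|>K\sigma$. Consequently,

$$\|J\|_2\le\frac{2(c+\alpha)}\alpha+o(1),\qquad \Pr(J\ne0)\le\frac{(c+\alpha)^2}{K^2}+o(1).$$

Cauchy–Schwarz gives $\mathbb E|J|\le2(c+\alpha)^2/(\alpha K)+o(1)$. The entropy of an integer variable tends to zero with its first absolute moment. So $\limsup H(J)\le\varepsilon_K$, where $\varepsilon_K\to0$ as $K\to\infty$ with $\alpha$ fixed.

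Since $[M]$ is a function of $(W,V')$,

$$H(q|V')\le I(Y;W|V)+H(J)\le\log(1/\sigma)+\varepsilon_K+o(1).$$

Substituting into (8) gives $\log(c+\alpha)+\varepsilon_K\ge\frac12\log(\pi e/6)$. Letting $K\to\infty$ and then $\alpha\to0$ yields $c^2\ge\pi e/6$. □
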